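# The gap between the stable set polytope and the stable set problem with weights on vertex-subsets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stable set polytope, integer programming, maximum entropy, randomized rounding

**Abstract.** The maximum stable set problem with weights on vertex-subsets has a natural formulation with a variable for each vertex and for each weighted subset. We ask how far this formulation remains from its integer hull once all facets of the stable set polytope are added. We measure this by the least factor $\gamma$ by which the subset variables must be divided to reach the hull, with the vertex variables kept fixed. For a single subset, $\gamma$ is an integer determined by the connected induced bipartite subgraphs. If $\kappa$ is the largest of these integers over an arbitrary family of subsets of an arbitrary graph, we prove that
$$\kappa\le\gamma\le\frac1{1-e^{-1/\kappa}}<\kappa+0.582,$$
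and that the first two inequalities are best possible for every $\kappa$. We characterize the instances with $\gamma=1$, and recognize them in polynomial time when the graph is perfect. Given an oracle for maximum weight stable sets, a randomized polynomial-time algorithm achieves the upper bound up to an arbitrarily small error.

## 1. Introduction

This work concerns the strength of stable set inequalities for a problem with a coverage objective. Let $G=(V,E)$ be a graph, let $\mathcal S$ be a nonempty family of nonempty subsets of $V$, called *structures*, and let $w\in\mathbb R_+^{\mathcal S}$. The *maximum stable set problem with weights on vertex-subsets* (STABws) asks for a stable set such that the structures it meets have the largest total weight. It is the pricing problem obtained when lower bounds on the chromatic numbers of subgraphs are added as cuts to the set covering formulation of vertex coloring [19].

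Campêlo et al. [5] introduced the associated polytope $P(G,\mathcal S)$. They showed that it inherits every facet of the stable set polytope $STAB(G)$, found three further families of facets, and asked for a better understanding of the relation between the two polytopes. We take up a quantitative question: if $STAB(G)$ and the constraints of the model are known, how much can all the remaining facets contribute?

There are two sources of new facets. One structure may interact with the graph, and many structures may interact with each other. We show that, in the worst case over all fractional points, the first source determines the gap up to an additive constant smaller than $0.582$. The integer part of the gap therefore has a combinatorial formula: it is the largest number of vertices of one structure on one side of a connected induced bipartite subgraph whose other side avoids that structure.

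The closest earlier results restrict the feasible sets. If $G$ is a disjoint union of cliques, a fractional point can be rounded with its marginals preserved and a fraction $1-1/e$ of its coverage retained [2,17], and the same holds for matroids [8]. The extension of swap rounding to matchings shrinks the marginals [9]. Chekuri and Quanrud [7] treat submodular objectives on graphs with suitable elimination orders or orientations, using a rounding that discards vertices. Our bound holds for every graph and preserves the marginals exactly. Its case $\kappa=1$ extends the factor $1-1/e$ to all instances in which no induced path of positive even length meets a structure in exactly its two ends. As approximation guarantees, our results and those of [7] are incomparable.

The proof combines three known tools: maximum entropy, the exchange of components between two independent random stable sets (see van den Berg and Steif [20]), and the Chen–Stein equation for the Poisson distribution [10]. Our algorithm performs these exchanges in a population of stable sets. Related dynamics are studied in [1,6], where the aim is convergence to the maximum entropy distribution. Our analysis does not need such convergence.

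The sections are arranged as follows. Section 2 defines the gap and computes it for one structure. Section 3 proves the general bounds, and Section 4 treats the instances with no gap. Section 5 gives the rounding procedure, and Section 6 lists some open problems.

## 2. Integer programming formulation and its gap

Let $n=|V|$. We write $x^A$ for the characteristic vector of $A\subseteq V$, and $x(A)=\sum_{v\in A}x_v$. As in [5], $P(G,\mathcal S)$ is the convex hull of the binary vectors $(x,y)$ such that $x$ is the characteristic vector of a stable set and $y_S\le x(S)$ for all $S\in\mathcal S$.

**Definition 1.** Let
$$R(G,\mathcal S)=\{(x,y): x\in STAB(G),\ \ 0\le y_S\le\min\{1,x(S)\}\ \ \forall S\in\mathcal S\}.$$
The *gap* $\gamma(G,\mathcal S)$ is the least $t\ge1$ such that $(x,y/t)\in P(G,\mathcal S)$ for every $(x,y)\in R(G,\mathcal S)$.

Equivalently, the gap is the least $t\ge 1$ such that $\pi x+\mu y/t\le\pi_0$ is valid for $R(G,\mathcal S)$ whenever $\pi x+\mu y\le\pi_0$ is valid for $P(G,\mathcal S)$. It equals $1$ exactly when the two polytopes coincide. For every $w\ge0$, it is an upper bound on the ratio between the optima of $wy$ over the two polytopes. That ratio can be smaller, since optimizing allows $x$ to change.

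A random stable set $I$ has *marginals* $x$ if $\Pr[v\in I]=x_v$ for all $v\in V$.

**Lemma 1.** *A point $(x,y)$ with $y\ge0$ belongs to $P(G,\mathcal S)$ if and only if some random stable set $I$ with marginals $x$ satisfies $\Pr[I\cap S\ne\emptyset]\ge y_S$ for all $S\in\mathcal S$.*

**Proof.** A convex combination of integer points gives such a random set. Conversely, given $I$, set the variable of each structure $S$ met by $I$ to $1$ with probability $y_S/\Pr[I\cap S\neq\emptyset]$, and set all other structure variables to $0$. The resulting feasible point has expectation $(x,y)$. □

**Definition 2.** For a nonempty set $S\subseteq V$, let $\kappa(S)$ be the maximum of $|A\cap S|$ over all disjoint stable sets $A,B$ such that $G[A\cup B]$ is connected and $B\cap S=\emptyset$. Let $\kappa(G,\mathcal S)=\max_{S\in\mathcal S}\kappa(S)$.

We allow $B=\emptyset$, so $\kappa(S)\ge1$. Moreover, $\kappa(S)\ge2$ if and only if some induced path of positive even length meets $S$ in exactly its two ends. Indeed, such a path provides $A$ and $B$; conversely, take a shortest path in $G[A\cup B]$ between two distinct vertices of $A\cap S$. Thus $\kappa(S)$ can be far smaller than the stability number of $G[S]$. For example, it equals $1$ for every subtree of a tree.

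Let $(I,J)$ be an ordered pair of stable sets, and let $C$ be the vertex set of a component of $G[I\triangle J]$. *Exchanging* $C$ produces the pair $(I\triangle C,J\triangle C)$. Both new sets are stable, because the vertices of $I\cap J$ have no neighbors in $I\cup J$. An exchange preserves $x^I+x^J$ and $I\triangle J$. The *class* of $(I,J)$ consists of all pairs obtained from it by exchanges, and the classes partition the ordered pairs of stable sets. Definition 2, applied to $C\cap I$ and $C\cap J$, gives
$$J\cap S=\emptyset\quad\Longrightarrow\quad |C\cap S|\le\kappa(S).\tag{1}$$

**Theorem 1.** *For every nonempty $S\subseteq V$, we have $\gamma(G,\{S\})=\kappa(S)$.*

**Proof.** Write $\kappa=\kappa(S)$. For the lower bound we may assume $\kappa\ge2$. Take $A,B$ attaining the maximum in Definition 2, and let $x=\frac1\kappa x^A+(1-\frac1\kappa)x^B$. Then $(x,1)\in R(G,\{S\})$. A random stable set with marginals $x$ lies in $A\cup B$. It contains exactly one end of each edge $uv$ of $G[A\cup B]$, since $x_u+x_v=1$. By connectivity it equals $A$ or $B$, so it meets $S$ with probability $1/\kappa$.

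For the upper bound, fix $x\in STAB(G)$ and choose a distribution with marginals $x$ that maximizes the probability $h$ of meeting $S$. If $h=1$ we are done, so let $J$ be a set in the support that misses $S$. Suppose that some $I$ in the support has $|I\cap S|>\kappa$. By (1), exchanging a component that meets $S$ gives two sets $I',J'$ that both meet $S$. Moving the same small mass from $I$ to $I'$ and from $J$ to $J'$ preserves the marginals and increases $h$, a contradiction. Hence $x(S)\le\kappa h$, and Lemma 1 applies. □

The distribution in this proof depends on $S$, and distributions chosen for different structures cannot in general be reconciled. Consider a complete multipartite graph with parts $S_1,\dots,S_k$ of size $k^2$, and let $x_v=1/k^2$ for all $v$. Split $S_i$ into $k^2-k+1$ nonempty blocks, and choose uniformly among these blocks and the other $k-1$ parts. This gives marginals $x$ and meets $S_i$ with probability greater than $1-1/k$. However, no stable set meets two parts, so every distribution meets some part with probability at most $1/k$.

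## 3. General bounds on the gap

In this section we show that one distribution nearly achieves the guarantee of Theorem 1 for all subsets at once. We first derive an inequality from exchanges, and then turn it into a bound on the probability of missing a set.

### 3.1. An exchange inequality

Fix a nonempty $S\subseteq V$, and put $X(I)=|I\cap S|/\kappa(S)$. A *test function* is a nondecreasing function $\psi:\mathbb R\to[0,1]$. For such a function define
$$b_\psi(I,J)=X(I)\,\psi(X(I)-1)\,\mathbf 1[X(J)=0]\;-\;\psi(X(I))\,X(J)\,\mathbf 1[X(J)\le1].\tag{2}$$

**Lemma 2.** *The sum of $b_\psi$ over any class is at most $0$.*

**Proof.** Multiply the sum by $\kappa(S)$. The first term of (2) then contributes $\psi(X(I)-1)$ for each triple $(I,J,v)$ with $(I,J)$ in the class, $J\cap S=\emptyset$ and $v\in I\cap S$. The second term subtracts $\psi(X(I'))$ for each triple $(I',J',v)$ with $(I',J')$ in the class, $X(J')\le1$ and $v\in J'\cap S$.

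Given a triple of the first kind, exchange the component containing $v$. By (1), the result is a triple of the second kind with $X(I')\ge X(I)-1$. This map is injective, since repeating the exchange undoes it. The lemma follows because $\psi$ is nonnegative and nondecreasing. □

### 3.2. A Poisson bound

The next lemma includes an error term $\eta$, which will be needed in Section 5.

**Lemma 3.** *Let $X\ge0$ be a random variable with finitely many values. Put $p=\Pr[X=0]$, $q=\mathbb E[X\mathbf 1[X\le1]]$ and $a=\min\{1,\mathbb EX\}$. Let $\eta\ge0$, and suppose that every test function satisfies*
$$p\,\mathbb E[X\psi(X-1)]\le q\,\mathbb E\psi(X)+\eta.\tag{3}$$
*Then $p\le e^{-a}+3\eta$.*

**Proof.** We may assume $p>e^{-a}$, so $a>0$ and $p>1/e$. For integers $r\ge1$ define
$$\rho_r=\sum_{i\ge1}\frac{a^i\,r!}{(r+i)!}.$$
These numbers are positive and decreasing in $r$. They satisfy $1+a+a\rho_1=e^a$ and
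$$r\rho_{r-1}=a(1+\rho_r),\qquad r\ge2.\tag{4}$$
Put $m=a+a/\rho_1$ and $c=m+a(m-1)$. By (4), $2\rho_1=a(1+\rho_2)\le m\rho_1$, so $c\ge m\ge2$. Also,
$$c=(1+a)(m-a)+a^2=(m-a)(1+a+a\rho_1)=(m-a)e^a.\tag{5}$$
We use the test function given by $\psi(z)=0$ for $z\le1$ and $\psi(z)=1-\rho_{\lceil z\rceil}/\rho_1$ for $z>1$. Let $\delta=q-ap$.

*Claim 1:* $\mathbb E[X\psi(X-1)]\ge a\,\mathbb E\psi(X)+(m-1)\delta+c(p-e^{-a})$.

For $z>1$ and $r=\lceil z\rceil$, equation (4) gives
$$z\psi(z-1)-a\psi(z)=z-a-\frac{z\rho_{r-1}-a\rho_r}{\rho_1}\ge z-m.$$
The left-hand side vanishes for $0\le z\le1$. Since $\mathbb EX\ge a$ and $\Pr[X>1]\le1-p-q$, we obtain
$$\mathbb E[X\psi(X-1)]-a\,\mathbb E\psi(X)\ge a-q-m(1-p-q)=(m-1)\delta+cp-(m-a).$$
The claim follows from (5).

Substituting Claim 1 into (3) yields
$$pc\,(p-e^{-a})\le\eta-\delta D,\qquad\text{where } D=(m-1)p-\mathbb E\psi(X).\tag{6}$$

*Claim 2:* $-\delta D\le\eta pc$.

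If $\delta\ge0$, then
$$\mathbb E\psi(X)\le1-p-q\le1-(1+a)e^{-a}\le1-2/e<p,$$
so $D\ge0$ and the claim holds. If $\delta<0$, apply (3) to the constant function $1$ to get $-\delta\le\eta$. The claim then follows from $D\le pc$.

By (6) and Claim 2, $p-e^{-a}\le\eta/(pc)+\eta\le(e/2+1)\eta\le3\eta$. □

### 3.3. The gap of an arbitrary instance

We write $H$ for Shannon entropy, with natural logarithms.

**Theorem 2.** *Let $x\in STAB(G)$, and let $I$ have maximum entropy among the random stable sets with marginals $x$. Then every nonempty $S\subseteq V$ satisfies*
$$\Pr[I\cap S=\emptyset]\le\exp\bigl(-\min\{1,\;x(S)/\kappa(S)\}\bigr).\tag{7}$$

**Proof.** The maximum exists by compactness. Let $J$ be an independent copy of $I$, and choose $(I',J')$ uniformly in the class of $(I,J)$. Exchanging all components reverses a pair, so $I'$ and $J'$ have the same distribution. As $x^{I'}+x^{J'}=x^I+x^J$, both have marginals $x$. Therefore
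$$H(I',J')\le H(I')+H(J')\le2H(I)=H(I,J).$$
Averaging a distribution over the blocks of a partition strictly increases its entropy unless it is already constant on each block. Hence the distribution of $(I,J)$ is constant on each class.

Lemma 2 now gives $\mathbb E\,b_\psi(I,J)\le0$ for every test function. Since $I$ and $J$ are independent, this is (3) for $X=X(I)$ and $\eta=0$. Lemma 3 gives (7). □

**Theorem 3.** *If $(x,y)\in R(G,\mathcal S)$ and $y'_S=(1-e^{-1/\kappa(S)})y_S$ for all $S\in\mathcal S$, then $(x,y')\in P(G,\mathcal S)$. Moreover, with $\kappa=\kappa(G,\mathcal S)$,*
$$\kappa\;\le\;\gamma(G,\mathcal S)\;\le\;\frac1{1-e^{-1/\kappa}}\;\le\;\kappa+\frac1{e-1}.\tag{8}$$

**Proof.** We have $y_S/\kappa(S)\le\min\{1,x(S)/\kappa(S)\}$. Thus the random set of Theorem 2 meets $S$ with probability at least $1-e^{-y_S/\kappa(S)}$, which is at least $y'_S$ by concavity on $[0,1]$. Lemma 1 gives the first assertion and the second inequality in (8).

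The first inequality follows from Theorem 1 by considering points with only one nonzero structure variable. For the last one, the function $1/(1-e^{-u})-1/u$ has derivative $u^{-2}-(2\sinh(u/2))^{-2}>0$ for $u>0$, and equals $1/(e-1)$ at $u=1$. □

In particular,
$$\lfloor\gamma(G,\mathcal S)\rfloor=\max_{S\in\mathcal S}\gamma(G,\{S\}),$$
and no instance has a gap strictly between $e/(e-1)$ and $2$. The lower bound in (8) is attained for each $\kappa$ by the star $K_{1,\kappa}$ with its side of size $\kappa$ as the only structure. The upper bound is also best possible.

**Proposition 1.** *For every integer $\kappa\ge1$, the supremum of the gap over the instances with $\kappa(G,\mathcal S)=\kappa$ is $1/(1-e^{-1/\kappa})$. It is approached on perfect graphs, even by the ratio of the two optima for unit weights.*

**Proof.** Let $t\ge2$. Let $G$ consist of $t$ disjoint copies of the complete multipartite graph with $t\kappa$ parts of size $\kappa$. This graph is perfect. The structures are all unions of one part from each copy. A connected subgraph lies in one copy, and a part together with a vertex of another part of the same copy induces a star. Hence $\kappa(S)=\kappa$ for every structure.

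The point with all $x_v=1/(t\kappa)$ and all $y_S=1$ lies in $R(G,\mathcal S)$. A stable set meets at most one part of each copy, so it meets a fraction at most $1-(1-1/(t\kappa))^t$ of the structures. This tends to $1-e^{-1/\kappa}$ as $t\to\infty$. □

**Corollary 1.** *Let $\mathcal G$ be a class of graphs closed under induced subgraphs. The gap is bounded over all instances with $G\in\mathcal G$ if and only if $\mathcal G$ excludes some star and some path.*

**Proof.** In a star or a path, the larger side $S$ of the bipartition has $\kappa(S)=|S|$. Conversely, suppose that $\mathcal G$ excludes $K_{1,t}$ and the path on $t$ vertices. Then every connected induced bipartite subgraph has maximum degree and diameter less than $t$, and so has bounded size. Both directions follow from (8). □

## 4. Instances with no gap

We now determine when $STAB(G)$ and the constraints of the model give a complete description. The condition $\kappa(G,\mathcal S)=1$ is necessary, but Proposition 1 shows that it is not sufficient.

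For $W\subseteq V$, call $S\cap W$ the *trace* of the structure $S$ on $W$. Let $\Gamma(W)$ be obtained from $G[W]$ by adding every trace of size two as an edge. For $U\subseteq W$, every edge of $\Gamma(W)$ inside $U$ is also an edge of $\Gamma(U)$.

**Definition 3.** A set $W\subseteq V$ is a *mixed odd cycle* if $\Gamma(W)$ is a chordless odd cycle, possibly a triangle, and $\Gamma(W)\ne G[W]$.

**Lemma 4.** *If $G[W]$ is bipartite and $\Gamma(W)$ is not, then $W$ contains a mixed odd cycle.*

**Proof.** Take a minimal $U\subseteq W$ such that $\Gamma(U)$ is not bipartite. A shortest odd cycle of $\Gamma(U)$ is chordless, and it spans $U$ by minimality. Since $G[U]$ is bipartite, $\Gamma(U)\ne G[U]$. □

When $G$ has no edges, the absence of mixed odd cycles means that $\mathcal S$ is a balanced hypergraph, and the next theorem is classical [3,16]. Our proof adapts Berge's bicoloring argument.

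**Theorem 4.** *$P(G,\mathcal S)=R(G,\mathcal S)$ if and only if there is no mixed odd cycle.*

**Proof.** Let $W$ be a mixed odd cycle. Then $G[W]$ is bipartite, so $x=x^W/2$ and $y_S=\min\{1,x(S)\}$ define a point of $R(G,\mathcal S)$. Suppose that a random stable set realizes this point as in Lemma 1. On average it contains one end of each edge of $\Gamma(W)$. It always contains at most one end of an edge of $G$, and at least one end of a trace of size two. It therefore contains exactly one end of each edge of an odd cycle, which is impossible.

Now assume that there is no mixed odd cycle.

*Claim: If $G[W]$ is bipartite, then $W$ can be partitioned into two stable sets that both meet every trace of size at least two.*

We use induction on $|W|$, the empty set being trivial. By Lemma 4, $\Gamma(W)$ is bipartite. Choose a vertex $v$ that is isolated in $\Gamma(W)$ or is a leaf of a spanning tree of its component. The partition of $W\setminus\{v\}$ given by induction properly colors $\Gamma(W)-v$. The neighbors of $v$, if any, lie on the same side of one component of this graph, so they have the same color. Give $v$ the other color. Traces of size two now receive both colors, and larger traces already had both. This proves the claim.

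Fix $x\in STAB(G)$, and choose a distribution with marginals $x$ that maximizes the expected number of structures met. Suppose that some structure $S$ is met with probability less than $\min\{1,x(S)\}$. Then the support contains sets $I,J$ with $|I\cap S|\ge2$ and $J\cap S=\emptyset$.

Apply the claim to $I\triangle J$ and add $I\cap J$ to both parts. We obtain stable sets $I',J'$ with $x^{I'}+x^{J'}=x^I+x^J$. Each structure $T$ is met by exactly $\min\{2,|I\cap T|+|J\cap T|\}$ of the sets $I',J'$. This is no fewer than for $I,J$, and it is more for $T=S$. Moving a small mass from $I,J$ to $I',J'$ contradicts the choice of the distribution. Lemma 1 completes the proof. □

A graph is perfect if and only if clique and nonnegativity inequalities describe its stable set polytope [13]. Hence these inequalities, together with $0\le y_S\le1$ and $y_S\le x(S)$, describe $P(G,\mathcal S)$ exactly when $G$ is perfect and there is no mixed odd cycle.

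This property can be tested efficiently. We use the fact that perfection is decidable in polynomial time [11,12], and follow the idea of Conforti and Rao [14] of reducing balancedness to several perfection tests.

**Theorem 5.** *Deciding whether $P(G,\mathcal S)=R(G,\mathcal S)$ is coNP-complete, even for one structure of size two. It is solvable in polynomial time when $G$ is perfect.*

**Proof.** A mixed odd cycle certifies that the polytopes differ. For $\mathcal S=\{\{u,v\}\}$, Theorem 1 shows that they differ exactly when an induced path of even length joins $u$ and $v$. The corresponding problem for odd paths is NP-complete [4], and attaching a pendant vertex to one end changes the parity.

Let $G$ be perfect. For $\mathcal T\subseteq\mathcal S$, let $G_{\mathcal T}$ be obtained by making each member of $\mathcal T$ a clique. The algorithm checks that no mixed odd cycle has three vertices. It also checks that $G_{\mathcal T}$ is perfect whenever $\mathcal T$ consists of all structures avoiding some vertex $v$ and at most two further structures.

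Suppose that the polytopes coincide. The first check succeeds by Theorem 4. The face given by $y_S=x(S)$ for $S\in\mathcal T$ projects onto $\{x\in STAB(G):x(S)\le1\ \forall S\in\mathcal T\}$. This projection is integral, so it equals $STAB(G_{\mathcal T})$. It is described by clique and nonnegativity inequalities, so $G_{\mathcal T}$ is perfect.

Suppose instead that the polytopes differ and the first check succeeds. Let $W$ be a smallest mixed odd cycle, so $|W|\ge5$. By Lemma 4,
$$\Gamma(U)\text{ is bipartite for every }U\subsetneq W.\tag{9}$$
Call a trace on $W$ *large* if it has at least three vertices.

*Claim 1: Any two large traces intersect.*

A large trace cuts the cycle $\Gamma(W)$ into arcs. Each arc has odd length, since otherwise its vertex set violates (9). Thus every large trace has odd size.

Suppose that $T,T'$ are disjoint large traces. Their union cuts the cycle into an even number of arcs. Call an arc *crossing* if it joins $T$ to $T'$. The number of crossing arcs is even, and all other arcs have odd length. Since $|W|$ is odd, there is an odd number of crossing arcs of each parity.

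Two vertex-disjoint crossing arcs of different parity would violate (9), because their union contains exactly two vertices of each of $T,T'$. So every odd crossing arc shares an end with every even one. An arc shares ends with only two other arcs, so there is exactly one crossing arc of each parity. Their common end is then the only vertex of $T$ or of $T'$, a contradiction.

*Claim 2: Some vertex of $W$ belongs to all large traces.*

Otherwise, take a minimal family $T_1,\dots,T_r$ of large traces with empty intersection. By Claim 1, $r\ge3$. Choose $v_i\in\bigcap_{j\ne i}T_j$ for $i=1,2,3$. Then $\Gamma(\{v_1,v_2,v_3\})$ is a triangle, contrary to (9).

Let $v$ be as in Claim 2. Let $\mathcal T$ consist of the structures avoiding $v$, together with at most two structures supplying the edges of $\Gamma(W)$ at $v$ that are missing from $G$. Then $G_{\mathcal T}[W]=\Gamma(W)$ is an odd hole, so one of the checks fails. □

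## 5. A procedure for rounding fractional points

Theorem 2 does not provide a way to sample the maximum entropy distribution. Its proof, however, only uses that a random exchange leaves the distribution of a pair unchanged. In a large population of stable sets, an approximate version of this property holds after a polynomially bounded random number of exchanges, because entropy is bounded.

**Procedure.** Let $A_1,\dots,A_r$ be stable sets, let $x=\frac1r\sum_jx^{A_j}$, and let $0<\varepsilon<1$.

1. Let $k$ be the least multiple of $r$ with $k\ge(33n^2/\varepsilon)^2$. Form a list $L=(I_1,\dots,I_k)$ with $k/r$ copies of each $A_j$.
2. Choose $s$ uniformly in $\{0,\dots,N-1\}$, where $N=k^3n$.
3. Repeat $s$ times: choose an ordered pair of distinct indices $i,j$ uniformly, and replace $(I_i,I_j)$ by a uniform member of its class. To do so, exchange each component independently with probability $1/2$.
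4. Output a uniformly chosen member of the list.

The procedure uses neither the structures nor the numbers $\kappa(S)$.

**Theorem 6.** *The procedure runs in time polynomial in $n$, $r$ and $1/\varepsilon$. Its output $I$ is a stable set with marginals $x$, and every nonempty $S\subseteq V$ satisfies*
$$\Pr[I\cap S=\emptyset]\le\exp\bigl(-\min\{1,\;x(S)/\kappa(S)\}\bigr)+\varepsilon.$$

**Proof.** The running time is clear. Exchanges keep the average characteristic vector of the list equal to $x$, which gives the marginals.

Let $L_s$ be the list after $s$ steps, and let $L_s^{ij}$ be the result of one more step with indices $i,j$. Let $d_{sij}$ be the total variation distance between their distributions.

*Claim 1: The average of $d_{sij}$ over $0\le s<N$ and $i\ne j$ is at most $1/k$.*

The distribution of $L_s^{ij}$ is obtained from that of $L_s$ by averaging over the blocks of a partition. The relative entropy of $L_s$ with respect to $L_s^{ij}$ is therefore $H(L_s^{ij})-H(L_s)$, and it is at least $d_{sij}^2$ by Pinsker's inequality. By concavity, the average of $H(L_s^{ij})$ over $i\ne j$ is at most $H(L_{s+1})$. All these entropies lie in $[0,kn]$. Summing over $s$ shows that the average of $d_{sij}^2$ is at most $kn/N=1/k^2$, and the claim follows from the Cauchy–Schwarz inequality.

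From now on $s$ and $(i,j)$ are chosen uniformly and independently, and we write $L=L_s$ and $L'=L_s^{ij}$. Fix $S$ and a test function $\psi$. For a list $L=(I_1,\dots,I_k)$, define
$$b_{ij}(L)=b_\psi(I_i,I_j),\qquad \beta(L)=\frac1{k^2}\sum_{g,h=1}^k b_{gh}(L),\qquad f_\psi(L)=\max\{\beta(L),0\}.$$
All three are at most $n$ in absolute value.

*Claim 2:* $\mathbb E[f_\psi(L)^2]\le12n^2/k$.

Write $f=f_\psi$. Then
$$
\begin{aligned}
\mathbb E[f(L)^2]=\mathbb E[f(L)\beta(L)]
&\le\mathbb E[f(L)\,b_{ij}(L)]+2n^2/k\\
&\le\mathbb E[f(L')\,b_{ij}(L')]+4n^2/k\\
&\le\mathbb E[f(L)\,b_{ij}(L')]+12n^2/k .
\end{aligned}
$$
The first inequality holds because omitting the diagonal terms changes the average $\beta(L)$ by at most $2n/k$. The second follows from Claim 1 and $|f\,b_{ij}|\le n^2$. For the third, one step changes at most $4k$ terms of the sum defining $\beta$, so $|f(L)-f(L')|\le8n/k$. Finally, given $L,i,j$, the new pair is uniform in its class. Lemma 2 and $f\ge0$ thus give $\mathbb E[f(L)b_{ij}(L')]\le0$, which proves the claim.

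The arguments of $\psi$ in (2) lie in the set $Z=\{t/\kappa(S):t\in\mathbb Z,\ -\kappa(S)\le t\le n\}$, which has at most $3n$ elements. On $Z$, every test function is a combination, with coefficients in $[0,1]$, of the threshold functions $\theta_z(u)=\mathbf 1[u\ge z]$ for $z\in Z$. Put $\eta(L)=\sum_{z\in Z}f_{\theta_z}(L)$. By Claim 2,
$$\mathbb E\,\eta(L)\le3n\sqrt{12n^2/k}\le11n^2/\sqrt k\le\varepsilon/3 .$$

Now condition on $L$. The variable $X(I)$ has mean $x(S)/\kappa(S)$, and for this variable $p\,\mathbb E[X\psi(X-1)]-q\,\mathbb E\psi(X)$ equals $\beta(L)$. This expression is linear in $\psi$, so (3) holds with $\eta=\eta(L)$ for every test function. Applying Lemma 3 and averaging over $L$ completes the proof. □

**Corollary 2.** *Suppose that an oracle for maximum weight stable sets in $G$ is available, and let $\kappa=\kappa(G,\mathcal S)$. For rational $w\ge0$ and $0<\varepsilon<1$, a randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a stable set of expected value at least $1-e^{-1/\kappa}-\varepsilon$ times the maximum of $wy$ over $R(G,\mathcal S)$.*

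**Proof.** By the equivalence of optimization and separation [18], we can find an optimal point $(x,y)$ of $R(G,\mathcal S)$ and a convex combination $x=\sum_j\lambda_jx^{A_j}$ of at most $n+1$ stable sets. Put $\varepsilon'=\varepsilon/(2|\mathcal S|)$ and $r=\lceil n(n+1)/\varepsilon'\rceil$. Take $\lfloor r\lambda_j\rfloor$ copies of each $A_j$, and add empty sets until the list has length $r$. This lowers each $x(S)$ by at most $\varepsilon'$.

The right-hand side of (7) is $1$-Lipschitz in $x(S)$. Hence the procedure, run with error $\varepsilon'$, meets each structure $S$ with probability at least $(1-e^{-1/\kappa})y_S-2\varepsilon'$. The total additive loss is at most $\varepsilon\max_Sw_S$, and $\max_Sw_S$ is at most the optimum. □

For perfect graphs the oracle runs in polynomial time [18]. For $\kappa=1$, achieving any constant ratio larger than $1-1/e$ is NP-hard [15], because maximum coverage is a special case of STABws in which $G$ is a disjoint union of cliques.

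## 6. Concluding remarks

We have determined, within an additive constant, the combined strength of all facets of $P(G,\mathcal S)$ beyond those of $STAB(G)$ and the model. Several questions remain. We do not know whether the possible gaps are dense in each interval $[\kappa,1/(1-e^{-1/\kappa})]$. Proposition 1 shows that the ratio in Corollary 2 is optimal relative to $R(G,\mathcal S)$, but we have not proved a matching hardness result for $\kappa\ge2$. Finally, it would be useful to have a similar formula for the gap that remains after the $\alpha$-, outer-set and cell inequalities of [5] are added.
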